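# How strongly can a weak electric field polarize a passive neuron? A gain law for cable models, sharp up to an additive constant

Claude

*Autonomous unpublished manuscript*

## Abstract

A point neuron model can account for a weak electric field through an input current, which Aspart, Ladenbauer and Obermayer derived from the somatic polarization of a ball-and-stick neuron. We determine how far this polarization can be changed by morphology, within linear passive cable theory and without restricting lengths or diameters. The *gain* is the somatic polarization divided by the extracellular voltage drop across the whole cell. Suppose that the total membrane capacitance is at most $\rho\ge2$ times that of the soma, and that all local membrane time constants are at most $\tau$. For every $\rho$, $\tau$ and field frequency we find the supremum of the gain to within an additive constant of 1.52. Taken also over frequencies, it equals $\sqrt{\ln\rho/(2\pi^2)}+O(1)$. A passive dendrite can therefore amplify the applied voltage without bound, but a gain of 2 already requires $\rho>4\cdot10^4$. For uniform membranes and unrestricted $\rho$, we characterize exactly the frequency responses that can be approximated on bounded frequency bands. They include pure delays and amplifying resonances. One unbranched planar dendrite suffices for all constructions.

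## Author Summary

It is natural to expect that a passive neuron cannot be polarized by more than the voltage applied across it. This is true for constant fields. We show that it fails for oscillating fields in the standard cable model. A widening dendrite carries a travelling wave of current. If the dendrite meanders in step with this wave, the contributions of successive bends add up at the soma. We calculate the membrane area that this requires, and prove that no branching pattern or distribution of leak improves the gain by more than a constant. Large gains need areas far beyond those of real cells.

## Introduction

Aspart, Ladenbauer and Obermayer [1] extended integrate-and-fire neurons by two input filters and a field-dependent current. In the leaky case their model reproduces exactly the subthreshold somatic voltage of a ball-and-stick (BS) neuron. In all morphologies they examined, the field sensitivity fell with frequency. The size of the dendrite relative to the soma affected this curve quantitatively but left its form unchanged.

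Other passive models behave differently. Resonances have been found in cables with a leaky end [2] and in bent cables [3]. Two-compartment reductions have made the spiking response analytically tractable [4]. For compact cells, the mirror estimate identifies the intracellular potential with a membrane average of the extracellular one [5], and a recent account extends this picture to a superposition of spatial modes [6]. These studies calculate the response of a given cell. To our knowledge, the extremes over all cells have not been determined.

Here we ask (i) how large the somatic polarization can be for a given ratio of dendritic to somatic size, and (ii) which frequency responses are possible at all. We answer the first question up to an additive constant in the gain, allowing arbitrary branching, tapering and leak. We answer the second exactly, up to closure, for uniform membranes of unrestricted area. Both answers carry over to the field current of the extended point model.

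## Results

We first define the class of neurons, then state the two theorems and their consequences. All proofs are given in Methods.

### Models

A *passive neuron* is a finite tree of cables with a lumped soma at a point $o$. Membrane capacitance and leak conductance are finite measures $dC$ and $dG$. They have positive densities on the dendrites and atoms $C_s,G_s>0$ at the soma. The axial conductance $g_i(x)$ is bounded above and below by positive constants.

We assume that all local time constants are at most $\tau$, that is, $dG\ge dC/\tau$. The membrane is *uniform* if $dG=dC/\tau$. The *size ratio* is $C_{\rm tot}/C_s$, where $C_{\rm tot}=\int dC$. For constant specific capacitance this is the ratio of total to somatic area. The default BS neuron of [1] has size ratio 9.4 and $\tau=28$ ms.

Let $h(x)$ be the coordinate along the field, with $h(o)=0$, and let $H=\max h-\min h>0$ be the *extent* of the cell. A field $e^{i\omega t}$ has extracellular potential $-h(x)e^{i\omega t}$. The membrane voltage $V(x)e^{i\omega t}$ solves the cable equation with sealed ends, whose weak form is

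$$
\int Vf\,dY+\int g_i\,(V'-h')f'\,dx=0\quad\text{for all }f\in H^1,\qquad dY=dG+i\omega\,dC. \tag{1}
$$

Here $H^1$ is the space of continuous functions on the tree with square-integrable derivative. The complex *sensitivity* and the *gain* are

$$
A(\omega)=V(o),\qquad \Gamma(\omega)=|A(\omega)|/H .
$$

For a constant field, $\Gamma\le1$ by the maximum principle.

We call a neuron *simple* if it consists of a soma and one unbranched planar dendrite of variable diameter, with constant specific capacitance $c$, membrane conductance $\varrho_m=c/\tau$ and axial conductivity $\varrho_i$. In all constructions $c$ and $\varrho_i$ may be prescribed.

### The largest gain for a given size ratio

Put $T=\omega\tau>0$. For $0\le s<T$ define

$$
\Sigma(s)=\int_0^s\frac{4(1+T^2)\,t}{(T-t)^2}\,dt
=4(1+T^2)\left[\frac{s}{T-s}+\ln\Big(1-\frac sT\Big)\right]. \tag{2}
$$

Let $b=b(\rho,T)$ be the unique solution of $\Sigma(b)=\ln\rho$.

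**Theorem 1.** *Let $\rho\ge2$ and $\omega>0$.*

*(a) Every passive neuron with size ratio at most $\rho$ and local time constants at most $\tau$ satisfies*

$$
\Gamma(\omega)\le\frac{\sqrt{1+b^2}}{\pi}+\frac65 .
$$

*(b) Some simple neuron with size ratio at most $\rho$ and time constant $\tau$ satisfies $\Gamma(\omega)>b/\pi$.*

The two bounds differ by less than 1.52 for all $\rho$ and $T$. Since $\Sigma(s)\ge2s^2$,

$$
b\le\min\Big\{T,\ \sqrt{\tfrac12\ln\rho}\Big\}.
$$

Moreover, $b\to T$ as $\rho\to\infty$, and $b\to\sqrt{\tfrac12\ln\rho}$ as $T\to\infty$. Eq. 2 thus describes the crossover from a gain limited by leak to a gain limited by area. The supremum over all frequencies and all neurons of size ratio at most $\rho$ obeys

$$
\sqrt{\frac{\ln\rho}{2\pi^2}}\ \le\ \sup\Gamma\ \le\ \sqrt{\frac{\ln\rho}{2\pi^2}}+1.52 . \tag{3}
$$

By part (a), a gain of 2 requires $\rho>4\cdot10^4$, and a gain of 3 requires $\rho>10^{26}$. Gains above 1 need much less: for $\rho=1000$ the supremum lies between 1.12 and 1.88 (see Methods).

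In summary, the size ratio necessary and sufficient for a large gain $\Gamma$ at some frequency is $\exp(2\pi^2\Gamma^2+O(\Gamma))$.

### The attainable frequency responses

We now take a uniform membrane, fix $\tau$ and $H$, and leave the size ratio free. Write $p=1/\tau+i\omega$. Let $\mathcal M_H$ be the set of measurable real functions on $(0,\infty)$ whose values lie in some closed interval of length $H$ containing 0. For $m\in\mathcal M_H$ put

$$
A_m(\omega)=-p\int_0^\infty e^{-pt}\,m(t)\,dt . \tag{4}
$$

**Theorem 2.** *A function of $\omega$ is a limit, uniformly on bounded frequency bands, of sensitivities of uniform passive neurons with time constant $\tau$ and extent at most $H$ if and only if it equals $A_m$ for some $m\in\mathcal M_H$.*

*Simple neurons whose diameter grows quadratically along the dendrite suffice. If $m$ is smooth on $[0,\infty)$, eventually constant, and $m(0)=0$, the convergence can be made uniform over all frequencies.*

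For an actual neuron, $m(t)$ is the mean position along the field of a charge placed on the soma at time 0. This position must remain within the extent of the cell. The theorem says that, up to closure, there is no other constraint.

Two choices of $m$ show how different the response can be from that of the BS neuron.

- **Delay.** If $m$ steps from 0 to $H$ at time $t_0$, then $A_m=-He^{-t_0/\tau}e^{-i\omega t_0}$. The amplitude is independent of frequency.
- **Resonance.** If $m(t)=\frac H2\sin\omega_0t$, then $A_m=-\frac H2\,\omega_0p/(p^2+\omega_0^2)$, the response of a damped oscillator. For $\tau=28$ ms and $\omega_0/2\pi=40$ Hz, the gain is 0.07 for a constant field and 1.77 at 40 Hz.

**Corollary 1.** *Let $\chi=\arctan T$. The supremum of $\Gamma(\omega)$ over uniform passive neurons with time constant $\tau$ and arbitrary size ratio is exactly*

$$
\max_{|\alpha-\chi|\le\pi/2}\left[\max(\cos\alpha,0)+\frac{\sin\chi\;e^{(\alpha-\chi)/T}}{2\sinh(\pi/(2T))}\right].
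$$

For $\tau=28$ ms this is approximately 1.24 at 10 Hz and 2.83 at 40 Hz.

### Consequences for point neuron models

The matching procedure of [1] applies to every passive neuron. A leaky point neuron with parameters $C_s,G_s$ reproduces the subthreshold somatic response to a field of amplitude $E_1$ if it receives a current of complex amplitude

$$
B(\omega)=E_1\,(G_s+i\omega C_s)\,A(\omega).
$$

Theorem 1 therefore bounds the field currents that a passive morphology can justify, and Theorem 2 describes their possible frequency dependence for uniform membranes. Theorem 2 also shows that no reduction of fixed dimension covers all morphologies.

**Corollary 2.** *Fix $\tau$, $H$ and $0<\delta<1$, and leave the size ratio unrestricted.*

*(a) For every real kernel $K\in L^1(0,\infty)$ there are a simple neuron of extent at most $H$ and a constant $\lambda>0$ such that*

$$
\sup_\omega\Big|A(\omega)/\lambda-\int_0^\infty K(t)e^{-i\omega t}dt\Big|<\delta .
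$$

*(b) For every $n$ there is a simple neuron of extent at most $H$ whose sensitivity differs by more than $(1-\delta)H$, at some frequency, from the transfer function of any stable real linear time-invariant model with $n$ state variables.*

## Discussion

We have replaced the BS neuron of [1] by an arbitrary passive tree and determined the limits of the resulting field effect. The size ratio, identified in [1] as an influence on the sensitivity, controls the largest possible gain through the square root of its logarithm.

### Relation to earlier work

Circuit theory has long known that resistor–capacitor networks can have voltage gain above one, and even arbitrarily large gain [7,8]. Such networks can also approximate general filters up to scale [9]. Those results allow free wiring. In a neuron every capacitor crosses the membrane, and its source voltage is fixed by its position. Our constructions respect these constraints, and Theorem 1 gives the cost of amplification.

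The order $\sqrt{\ln\rho}$ of the upper bound is not by itself new for uniform membranes. It follows from the $L^q$ sector of analyticity of symmetric Markov semigroups [10] on taking $q$ of order $\ln\rho$. This is how maximum-norm resolvent estimates with logarithmic factors are obtained for discrete Laplacians [11]. That route gives a leading constant about 2.6 times too large, and it gives no lower bound. We borrow its idea of testing the equation with a nonlinear function of the solution. Our contributions are the sharp leading constant, the crossover in Eq. 2, the matching dendrites, and the characterization in Theorem 2.

Reciprocity is classical. So is the fact that a quadratic taper turns the cable equation into one with constant drift [12].

### Limitations

The results concern linear subthreshold responses, with a prescribed extracellular potential and without transverse polarization [6]. We prove nothing about spike rates or active channels.

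The upper bound applies to every passive cable model of a real cell. At physiological size ratios, however, the additive gap is comparable to the gain itself, and the exact optimum there remains open. The neurons with large gain are mathematical examples with unphysiological dimensions.

## Methods

### Reciprocity

Let $w$ be the voltage evoked by a unit somatic current:

$$
\int wf\,dY+\int g_i\,w'f'\,dx=f(o)\quad\text{for all }f\in H^1. \tag{5}
$$

Eqs. 1 and 5 have unique solutions by the Lax–Milgram theorem. Let $J=-g_iw'$ be the axial current, and define the complex measure $\mu=w\,dY-\delta_o$. Taking $f=1$ shows that $\int d\mu=0$.

Take $f=w$ in Eq. 1, and $f=V$ and $f=h$ in Eq. 5. This gives

$$
A=-\int h'J\,dx=-\int h\,d\mu . \tag{6}
$$

Below, $\|\cdot\|$ is the total variation norm of a measure, and $\langle z_1,z_2\rangle=\operatorname{Re}(\bar z_1z_2)$.

### Proof of the upper bound

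A map $\Phi:\mathbb C\to\mathbb C$ is *monotone* if $\langle\Phi(z_1)-\Phi(z_2),z_1-z_2\rangle\ge0$ for all $z_1,z_2$.

**Lemma 1.** *If $\Phi$ is monotone and locally Lipschitz, then*

$$
\int\langle\Phi(w),w\rangle\,dG+\omega\int\langle\Phi(w),iw\rangle\,dC\le\operatorname{Re}\Phi(w(o)). \tag{7}
$$

*The same holds with $o$ replaced by any other injection site.*

*Proof.* Take $f=\overline{\Phi(w)}\in H^1$ in Eq. 5 and take real parts. Monotonicity, applied to difference quotients, gives $\langle(\Phi\circ w)',w'\rangle\ge0$ almost everywhere. The axial term can therefore be dropped. ∎

We apply the lemma twice. The first application bounds the gain in terms of the summed magnitude of the capacitive currents,

$$
M=\omega\int|w|\,dC .
$$

The second bounds $M$.

**Lemma 2.** $\Gamma\le1.11+M/\pi$.

*Proof.* Define

$$
n(\theta)=2.11-\cos\theta-2\theta/\pi\qquad(0\le\theta\le\pi),
$$

and extend it with period $\pi$. The extension has the Lipschitz derivative $n'=|\sin\theta|-2/\pi$, and $n+n''=2.11-2\theta/\pi>0$ on $(0,\pi)$.

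On $[0,\pi/2]$ the function $\cos\theta+\theta/\pi$ is largest where $\sin\theta=1/\pi$, and its maximum is below 1.055. Treating $[0,\pi/2]$ and $[\pi/2,\pi]$ separately gives

$$
|\cos\theta|<n(\theta)\le2.22-|\cos\theta| . \tag{8}
$$

Choose $\alpha$ with $e^{-i\alpha}A=|A|$, and set $N(re^{i\theta})=r\,n(\theta-\alpha)$. Because $n>0$ and $n+n''>0$, this is a norm on $\mathbb R^2$. Its gradient is $(n+in')(\theta-\alpha)\,e^{i\theta}$. Convexity and homogeneity give $\operatorname{Re}\nabla N\le N(1)=n(-\alpha)$.

Apply Lemma 1 to the gradient of the convex function $\sqrt{N^2+\varepsilon^2}$, and let $\varepsilon\to0$ by dominated convergence. Writing $w=re^{i\theta}$ and using the left inequality in Eq. 8, we obtain

$$
\int r|\cos(\theta-\alpha)|\,dG+\omega\int r|\sin(\theta-\alpha)|\,dC\le n(-\alpha)+\frac2\pi M .
$$

Hence

$$
\|\operatorname{Re}(e^{-i\alpha}\mu)\|\le|\cos\alpha|+n(-\alpha)+\frac2\pi M\le2.22+\frac2\pi M .
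$$

Since $\int d\mu=0$, we may subtract a constant from $h$ in Eq. 6 so that $|h|\le H/2$. Thus $|A|\le\frac H2\|\operatorname{Re}(e^{-i\alpha}\mu)\|$. ∎

**Lemma 3.** $M\le\sqrt{1+b^2}+1/4$.

*Proof.* Put $S=\sqrt{1+T^2}$. Define $\beta:[0,\infty)\to[0,T)$ by

$$
\ell=\int_0^{\beta(\ell)}\max\Big\{\Sigma'(s),\frac1{T-s}\Big\}\,ds .
$$

Then $\beta$ is increasing and $\beta(\ln\rho)\le b$. Also $0<\beta'\le T-\beta$, and at each point either $\beta'=T-\beta$ or $4S^2\beta\beta'=(T-\beta)^2$. In both cases

$$
(T-\beta-\beta')^2\le4S^2\beta\beta' .
$$

Adding $4(T-\beta)\beta'$ to both sides yields

$$
(T-\beta+\beta')^2\le4T\beta'(1+T\beta). \tag{9}
$$

Let $r_*=1/(\omega C_{\rm tot})$. For $z=re^{i\theta}$, with $\ell=\ln(r/r_*)$, define

$$
\Phi(z)=\begin{cases}(1+iT)\,z/r_*,&r\le r_*,\\[2pt] (1+iT)\,\big(1-i\beta(\ell)\big)\,e^{i\theta},&r\ge r_*.\end{cases}
$$

This map is Lipschitz. For $r<r_*$ we have $\langle d\Phi,dz\rangle=|dz|^2/r_*$. For $r>r_*$,

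$$
\langle d\Phi,dz\rangle=r\Big[T\beta'\,d\ell^2-(T-\beta+\beta')\,d\ell\,d\theta+(1+T\beta)\,d\theta^2\Big],
$$

which is nonnegative by Eq. 9. Integration along segments shows that $\Phi$ is monotone.

Direct substitution gives $\langle\Phi(z),z\rangle\ge0$ and

$$
\frac1T\langle\Phi(z),z\rangle+\langle\Phi(z),iz\rangle=\frac{S^2}{T}\min\Big\{r,\frac{r^2}{r_*}\Big\}\ge\frac{S^2}{T}\Big(r-\frac{r_*}4\Big).
$$

Because $dG\ge\omega\,dC/T$, the left side of Eq. 7 is at least $(S^2/T)(M-1/4)$.

To bound the right side, take $f=\bar w$ in Eq. 5. The imaginary part gives

$$
\omega C_s|w(o)|^2\le\omega\int|w|^2\,dC\le|w(o)| .
$$

Thus $|w(o)|/r_*\le\rho$, and so $|\Phi(w(o))|\le S\sqrt{1+b^2}$. The claim follows since $T\le S$. ∎

Lemmas 2 and 3 prove Theorem 1(a), because $1.11+1/(4\pi)<6/5$.

### Construction of simple neurons

We specify a dendrite by continuous positive densities of capacitance, $\gamma(\xi)$, and axial resistance, $\eta(\xi)$, on an interval $[0,X]$. The soma is at $\xi=0$. For a uniform membrane, Eq. 5 becomes

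$$
w'=-\eta J,\qquad J'=-p\gamma w,\qquad J(X)=0,\qquad J(0)+pC_sw(0)=1. \tag{10}
$$

**Lemma 4.** *Given $\gamma,\eta,C_s$ and a smooth real function $h$ with $h(0)=0$, there is a simple neuron with size ratio $1+C_s^{-1}\int\gamma\,d\xi$, extent $\max h-\min h$, and sensitivity $-\int h'J\,d\xi$.*

*Proof.* Replacing $(\gamma,\eta,C_s)$ by $(\kappa^3\gamma,\kappa^{-3}\eta,\kappa^3C_s)$ leaves $J$ and the size ratio unchanged. Define the diameter $D(\xi)$ and arc length $x(\xi)$ by

$$
c\pi D\,\frac{dx}{d\xi}=\kappa^3\gamma,\qquad\frac{4}{\varrho_i\pi D^2}\,\frac{dx}{d\xi}=\kappa^{-3}\eta . \tag{11}
$$

These equations have a unique positive solution, with $D\propto\kappa^2$ and $dx/d\xi\propto\kappa$. For large $\kappa$ we have $|dh/dx|<1$. The planar curve

$$
x\mapsto\Big(\int_0^x\sqrt{1-(dh/dx)^2}\,dx,\ h\Big)
$$

then has unit speed and does not intersect itself. Attach a soma of area $\kappa^3C_s/c$ and apply Eq. 6. ∎

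The examples do not rely on thick cables. Once a neuron is constructed, we may shrink $\kappa$ and $h$ by a common factor without changing the gain. This makes both dendritic and somatic diameters arbitrarily small relative to the extent.

### Proof of the lower bound

**Small $b$.** Suppose that $b<3/2$. Take $X=\gamma=C_s=1$, so that the size ratio is 2. As a constant $\eta$ tends to 0, $J\to(1-\xi)/2$. Let $h$ rise from 0 to $H$ on a short initial interval and then stay constant. The gain approaches $1/2$, which exceeds $b/\pi$.

**An explicit current.** Now suppose that $b\ge3/2$, so that $\rho\ge e^{2b^2}>90$. Put $a=b-1/2\ge1$. We use a coordinate $s\in[0,a]$ running from the tip to the soma. The differential equations in Eq. 10 then read $w'=\eta J$ and $J'=p\gamma w$.

With $q=1+iT=\tau p$ and $y=1-s/T$, define

$$
\gamma(s)=e^{-\Sigma(s)},\qquad j(s)=s\,y^{-2q},\qquad v(s)=j'(s)\,e^{\Sigma(s)}/p .
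$$

Using $\Sigma'=4q\bar q\,s/(T^2y^2)$ and $q+\bar q=2$, differentiation gives

$$
j'=y^{-2q-1}\Big(1+\frac sT+2is\Big),\qquad j''+\Sigma'j'=q\,y^{-2q-3}P, \tag{12}
$$

where

$$
P=\frac{4y^2}{T}+\frac{10sy}{T^2}+\frac{8(1+T^2)s^2}{T^3}>0 .
$$

Hence $j'=p\gamma v$ and $v'=\eta j$, with the real positive resistance density

$$
\eta=\frac{\tau e^{\Sigma}P}{s\,y^3}.
$$

The singularity of $\eta$ at the tip will be removed below.

By Eq. 12, $|j'|\ge2s/y^3=(s^2/y^2)'$. Since $|j|=s/y^2$,

$$
\int_0^a|j'|\,ds\ge a\,|j(a)| . \tag{13}
$$

**The soma.** Take $C_s=2/(3\rho)$. We have $\int\gamma\le\int_0^\infty e^{-2s^2}ds<0.63$, so the size ratio is below $1+0.95\rho<\rho$.

Let $\nu=|pC_sv(a)|/|j(a)|$ be the ratio of somatic to dendritic current, and write $y_a=1-a/T$. Eq. 12 and $a\ge1$ give $|j'(a)/j(a)|\le2\sqrt2/y_a$. Convexity of $\Sigma$ gives

$$
\ln\rho-\Sigma(a)\ge\tfrac12\Sigma'(a)\ge2a/y_a^2 .
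$$

Therefore

$$
\nu\le\frac{4\sqrt2}{3y_a}\,e^{-2a/y_a^2}\le2e^{-2a}<\frac1{2a+1}=\frac1{2b}.
$$

The second inequality holds because $te^{-2at^2}$ decreases for $t\ge1$. The third follows from $2(2a+1)e^{-2a}\le6e^{-2}<1$.

Normalize to unit injected current by setting $(J,w)=(j,v)/(j(a)+pC_sv(a))$. The measure $\mu$ has the atom $-J(a)$ at the soma and the density $J'$ on the dendrite. By Eq. 13,

$$
\|\mu\|\ge\frac{a+1}{1+\nu}>\frac{b+1/2}{1+1/(2b)}=b . \tag{14}
$$

**Sealing the tip.** Remove the segment $[0,\delta)$ and seal the new end. This lowers the size ratio and makes $\eta$ continuous. The change $\tilde w$ in voltage is the response of the shortened neuron to the current $J(\delta)$ injected at its tip.

Lemma 1 with $\Phi(z)=z/\sqrt{|z|^2+\varepsilon^2}$ and $\varepsilon\to0$, together with linearity, gives $\int|\tilde w|\,dG\le|J(\delta)|$. Thus $\mu$ changes in norm by at most

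$$
\sqrt{1+T^2}\,|J(\delta)|+\int_0^\delta|J'|\,ds ,
$$

which tends to 0 with $\delta$. For small $\delta$ we still have $\|\mu\|>b$.

**Bending the dendrite.** The average of $\|\operatorname{Re}(e^{-i\alpha}\mu)\|$ over $\alpha$ equals $(2/\pi)\|\mu\|$. For some $\alpha$ this norm therefore exceeds $2b/\pi$. By duality and the density of smooth functions, there is a smooth real $\tilde h$ with

$$
|\tilde h|\le H/2,\qquad\Big|\int\tilde h\,d\mu\Big|>Hb/\pi .
$$

Apply Lemma 4 to $h=\tilde h-\tilde h(o)$. The extent is at most $H$, and Eq. 6 gives $|A|>Hb/\pi$. This proves Theorem 1(b). ∎

**The example with $\rho=1000$.** Use the same profile with $a=\pi/2$ and $C_s=\int_0^a\gamma\,ds/999$. Let $h$ approximate a step up by $H$ at the soma and a step back down at $s=1/2$. As $T\to\infty$, we have $j\to se^{2is}$ and $\Sigma\to2s^2$. The attainable gain tends to

$$
\frac{|j(\pi/2)-j(1/2)|}{|j(\pi/2)+C_se^{\pi^2/2}j'(\pi/2)|}\approx\frac{1.888}{1.680}>1.12 .
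$$

The upper value 1.88 follows from Theorem 1(a) with $b^2\le\frac12\ln1000$.

### Proof of Theorem 2

**Necessity.** Let $P_t$ be the semigroup of the leak-free cable equation, associated with the form $\int g_i|f'|^2dx$ on $L^2(dC)$. For a uniform membrane, Eq. 1 says that $U=h-V$ satisfies

$$
p\int Uf\,dC+\int g_i\,U'f'\,dx=p\int hf\,dC .
$$

Hence $U=p\int_0^\infty e^{-pt}P_th\,dt$. It follows that $A=-U(o)=A_m$, with $m(t)=(P_th)(o)$.

The maximum principle gives $\min h\le m(t)\le\max h$. This interval contains $h(o)=0$, so $m\in\mathcal M_H$. The set $\mathcal M_H$ is sequentially compact in the weak-$*$ topology of $L^\infty$, and $e^{-pt}$ is integrable. Every pointwise limit of sensitivities therefore has the form of Eq. 4.

**Sufficiency.** First let $m$ be smooth, with $m(0)=0$ and $m'=0$ beyond some $X>0$. For $0<\varepsilon\le1$, apply Lemma 4 with

$$
\gamma=e^{\xi/\varepsilon},\qquad\eta=\varepsilon^{-1}e^{-\xi/\varepsilon},\qquad C_s=\varepsilon,\qquad h=m .
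$$

The size ratio is $e^{X/\varepsilon}$. Eq. 11 gives $D\propto e^{2\xi/(3\varepsilon)}$ and $x+x_0\propto e^{\xi/(3\varepsilon)}$ for some $x_0>0$. Thus $D\propto(x+x_0)^2$.

Eq. 10 reduces to

$$
\varepsilon J''-J'=pJ,\qquad J(X)=0,\qquad J(0)-\varepsilon J'(0)=1 .
$$

Let $\sigma=(\sqrt{1+4\varepsilon p}-1)/(2\varepsilon)$, so that $\varepsilon\sigma^2+\sigma=p$ and $\operatorname{Re}\sigma>0$. The solution is

$$
J(\xi)=\frac{e^{-\sigma\xi}-e^{-\sigma X}e^{-(\sigma+1/\varepsilon)(X-\xi)}}{1+\varepsilon\sigma+\varepsilon\sigma\,e^{-(2\sigma+1/\varepsilon)X}} .
$$

The modulus of the second term in the numerator has integral at most $\varepsilon$. Also $|1+\varepsilon\sigma|\ge\max(1,|\varepsilon\sigma|)$. Consequently, as $\varepsilon\to0$ and uniformly in $\omega$,

$$
A(\omega)=-\frac{F(\sigma)}{1+\varepsilon\sigma}+O(\varepsilon),\qquad F(z)=\int_0^Xm'(\xi)e^{-z\xi}\,d\xi .
$$

Integration by parts in Eq. 4 gives $A_m=-F(p)$. Since $|\sigma|\le|p|$ and $|\sigma-p|\le\varepsilon|p|^2$, we obtain $A\to A_m$ uniformly on bounded bands.

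For high frequencies, note that $|F(z)|\le{\rm const}/|z|$ on $\operatorname{Re}z\ge0$, and that $|p|\le|\sigma|+|\sigma|^2$. Both $F(p)$ and $F(\sigma)$ therefore tend to 0 as $|\omega|\to\infty$, uniformly in $\varepsilon$. The convergence is thus uniform over all frequencies.

For general $m\in\mathcal M_H$, set $m$ to zero outside $[1/k,k]$ and mollify. This yields smooth functions in $\mathcal M_H$, compactly supported in $(0,\infty)$, that converge to $m$ in $L^1(e^{-t/\tau}dt)$. Their transforms converge to $A_m$ uniformly on bounded bands. A diagonal choice of neurons completes the proof. ∎

### Proofs of the corollaries

**Corollary 1.** The elements of $\mathcal M_H$ are the functions $u(t)-u_0$ with $|u(t)|,|u_0|\le H/2$. For these,

$$
A_m=u_0-\int_0^\infty pe^{-pt}u(t)\,dt .
$$

By Theorem 2, the supremum of the gain is therefore

$$
\frac12\max_\alpha\Big[|\cos\alpha|+\int_0^\infty|\operatorname{Re}(e^{-i\alpha}pe^{-pt})|\,dt\Big].
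$$

The bracket has period $\pi$, so we may take $|\alpha-\chi|\le\pi/2$.

The integral is the total variation of $e^{-t/\tau}\cos(\omega t+\alpha)$. This function decreases from $\cos\alpha$ to a first minimum of $-\sin\chi\,e^{-(\chi+\pi/2-\alpha)/T}$. Its later extrema alternate in sign and shrink by the factor $e^{-\pi/T}$. Summing the geometric series gives the total variation

$$
\cos\alpha+\frac{\sin\chi\,e^{(\alpha-\chi)/T}}{\sinh(\pi/(2T))},
$$

and the formula follows. ∎

**Corollary 2.** For (a), choose a real $K_0\in C_c^\infty(0,\infty)$ with $\int|K-K_0|\,dt<\delta/2$. Set

$$
m(t)=-\lambda\int_0^tK_0(s)e^{s/\tau}ds,
$$

with $\lambda>0$ small enough that $m\in\mathcal M_H$. Then $A_m=\lambda\int K_0(t)e^{-i\omega t}dt$, and the uniform statement of Theorem 2 applies.

For (b), choose $t_0>0$ with $e^{-t_0/\tau}>1-\delta$, and approximate the delay response by Theorem 2. This gives a neuron for which $\operatorname{Re}A$ alternates in sign, with modulus above $(1-\delta)H$, at the frequencies $k\pi/t_0$ for $k=0,\dots,n+1$.

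A model that stays within $(1-\delta)H$ of $A$ must have the same signs there. The real part of its transfer function is a polynomial of degree at most $n$ in $\omega^2$, divided by a positive function. It cannot change sign $n+1$ times. ∎
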